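# Efficient Herds Are Hard to Recognize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smith and Sørensen showed that the social optimum of the two-state herding model follows an index rule, which gives each action an interval of private beliefs. Their theory does not determine the order of these intervals. We prove that, with finite signals and menus of arbitrary size, no polynomial-time method can do so unless P = NP. (*i*) At every fixed rational discount factor in (0,1), it is coNP-hard to decide whether a selfish cascade is constrained efficient. It is NP-hard to find an optimal order, or to compute the planner's value to inverse polynomial accuracy. The value is easy to approximate if the number of actions is fixed or the myopic order is imposed. (*ii*) At positive discount factors up to 1/2, an order of a whole menu is uniquely optimal in some model exactly when it ranks a block of lowest actions below all the rest. Above 1/2, every order occurs, except possibly those of three or more actions that begin with the highest and end with the lowest.

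## 1 INTRODUCTION

In the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), individuals choose in turn from a common menu. Each sees a private signal and all earlier choices. Once the public evidence outweighs every signal, a cascade starts and actions reveal nothing more. A welfare economist would like to know whether such a cascade ought to be broken, and how.

Smith and Sørensen (2005) (SS) posed this question for a planner who maximizes discounted welfare, and who can prescribe how signals map into actions but cannot observe the signals. They found much structure. The planner also has cascade sets, although smaller ones. Each action carries an index, in the spirit of Gittins (1979), and the highest index is chosen. Each action is therefore taken on an interval of private beliefs.

SS also noticed that the intervals need not come in their myopic order. In a two-action example with discount factor 0.95, their planner prescribes the low action at high beliefs. The published version, Smith, Sørensen, and Tian (2021) (SST), rules out such reversals when the discount factor is below a bound that depends on the payoffs. With two actions, that bound is 1/2. This paper shows that the order of the intervals sets a limit to the theory.

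**Recognizing Efficient Herds.** Gittins indices make the bandit problem tractable, and one might expect the same here. There are only two states, signals are conditionally i.i.d., and the planner's state variable is a single number.

Our main result is that the problem is nonetheless NP-hard when the menu and the finite signal distribution are part of the input. This holds at any fixed rational discount factor in (0,1), with uniformly bounded likelihood ratios, and with every action myopically best at some belief. It is hard even to decide whether the planner can improve on a selfish cascade. Thus the welfare cost of the herding externality cannot be approximated in polynomial time within any factor, unless P = NP.

The difficulty arises because nearly equivalent actions can serve as messages with different prices. Each interval wants a cheap message, and its best endpoints depend on the prices paid by its neighbours. Allocating the messages is then a matching problem. We confirm that the order is the only obstacle: with the myopic order imposed, the value can be approximated in polynomial time.

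**Efficient Action Orders.** We next ask which orders can occur. Say that an order *splits* if it ranks the $k$ lowest actions below all the others, for some $k$ less than the menu size $A$. At discount factors in $(0,1/2]$, an order of the whole menu is uniquely optimal in some model if and only if it splits. Only a fraction $O(1/A)$ of all orders do. At any discount factor above 1/2, a fraction at least $1-1/(A(A-1))$ occurs. We also show that SST's two-action bound is exact.

Section 2 sets out the model and two estimates for rare signals. Section 3 proves the complexity results, and section 4 treats action orders. The conclusion discusses related work, and the longer proofs are in the appendix.

## 2 THE FORWARD-LOOKING HERDING MODEL

### 2.1 The Social Optimum

**Information and Payoffs.** The state is $L$ or $H$. Individuals $n=1,2,\ldots$ draw conditionally i.i.d. signals from a finite set. Signal $j$ has chance $p_j>0$ in state $L$ and $p_j\ell_j>0$ in state $H$. For a nonempty set $S$ of signals, let
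$$P(S)=\sum_{j\in S}p_j,\qquad \ell(S)=\sum_{j\in S}p_j\ell_j\big/P(S).$$
Action $a\in\{1,\ldots,A\}$, where $A\ge2$, pays $u(a,\omega)$ in state $\omega$. We describe a belief by its odds $r$ on state $H$, and multiply expected payoffs by $1+r$. So action $a$ is worth $u_a(r)=u(a,L)+r\,u(a,H)$. Put $\bar u=\max_a u_a$.

A menu is *regular* if each $u_{a+1}(r)-u_a(r)$ is a positive multiple of $r-\theta_a$, where $0<\theta_1<\cdots<\theta_{A-1}$. Then no payoffs are tied in either state, and each action is uniquely myopically best on an interval of beliefs.

**Dynamic Programming.** A *rule* partitions the signals into cells $S_a$, one for each action, possibly empty. A *strategy* selects a rule after every action history. The planner weights the $n$th payoff by $(1-\delta)\delta^{n-1}$, where $0<\delta<1$. Each strategy earns an affine function of $r$, so the value $V(r)$ is convex. It obeys
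$$V(r)=\max_{(S_a)}\ \sum_a P(S_a)\,W_a\big(r\ell(S_a)\big),\qquad W_a=(1-\delta)u_a+\delta V,\tag{1}$$
where empty cells contribute zero. We call the sum the *payoff* of the rule. The *cascade set* for action $a$ is $J_a(\delta)=\{r:V(r)=u_a(r)\}$.

Three standard facts will be used. First, Jensen's inequality gives
$$P(S)\,W_a(r\ell(S))\le\sum_{j\in S}p_jW_a(r\ell_j).\tag{2}$$
The inequality is strict unless $V$ is affine between the posteriors $r\ell_j$, $j\in S$.

Second, the payoff is convex over randomized rules. So we may ignore these, and a rule that is uniquely optimal in (1) is also uniquely optimal among them.

Third, $V$ is continuous in the payoffs and the signal distributions, uniformly for bounded $r$. Indeed, a total variation change of $\xi$ in one signal changes the law of $n$ signals by at most $n\xi$.

### 2.2 Indices and Action Orders

Fix an optimal rule at $r$. For each action $a$ that it uses, let $T_a$ be the affine payoff of an optimal continuation strategy. This line supports $V$ at $r\ell(S_a)$. The *index* of action $a$ is $w_a=(1-\delta)u_a+\delta T_a$.

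Proposition 1 of SS says that each signal goes to an action whose index is highest at that signal's posterior. Otherwise, the planner could gain by reassigning the signal while keeping the continuation strategies. Hence
$$V(r)=\sum_jp_j\max_a w_a(r\ell_j),\tag{3}$$
and some optimal rule has cells that are intervals of likelihood ratios.

The *order* of a rule lists the actions it uses by increasing $\ell(S_a)$. With a regular menu, selfish individuals use intervals in the *myopic order*, with increasing action numbers.

### 2.3 Rare News

Our constructions use a very likely signal $0$, called the *blank*. To first order, the planner then does as well as if signals were public.

**Lemma 1 (Rare News)** *Let payoffs lie in $[-1,1]$, and let the blank have chance at least $1-\kappa$ in both states. Suppose that action $b$ is myopically optimal at $r\ell_0^n$ for all integers $1\le n\le 1/(2\kappa)$. Then*
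$$V(r)=u_b(r)+\frac1{1-\delta}\sum_{j\ne0}p_j\,(\bar u-u_b)(r\ell_j)+O\big((1+r)\kappa^2\big),$$
*where the implied constant depends only on $\delta$.*

The proof is in §A.1. The next lemma lets us disregard the cell of those who follow the herd.

**Lemma 2 (The Herd's Cell)** *Suppose that $u_b\equiv0$, and that $V\le\tau$ on $[r/2,2r]$. Consider a rule at $r$ whose signals outside $S_b$ all have $\ell_j\le1$, and have total chance $P\le1/4$ in state $L$. Its payoff is within $5\tau P$ of*
$$\delta V(r)+\sum_{a\ne b}P(S_a)\,W_a(r\ell(S_a)).$$

*Proof:* Since $V$ is convex and $0\le V\le\tau$ on $[r/2,2r]$, its slopes on $[r,3r/2]$ are at most $2\tau/r$ in absolute value. Also, $1\le\ell(S_b)\le1/(1-P)\le1+2P$. So $V(r\ell(S_b))$ is within $4\tau P$ of $V(r)$. Multiplying it by $P(S_b)=1-P$ changes it by at most $\tau P$. □

## 3 THE COMPLEXITY OF EFFICIENT HERDING

An *instance* consists of a regular menu with payoffs in $[-1,1]$, a finite signal distribution, and prior odds $r$. All data are rational.

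**Proposition 1 (Hardness)** *Fix a rational $\delta\in(0,1)$. The following hold even if all likelihood ratios lie in $[1/256,2]$.*

(*a*) *Given an instance in which selfish individuals cascade at once on an action $b$, it is coNP-hard to decide whether $r\in J_b(\delta)$.*

(*b*) *For some constant $c$, it is NP-hard to approximate $V(16)$ within $M^{-c}$, where $M$ is the total number of actions and signals.*

(*c*) *It is NP-hard to find the order of any optimal rule at $r=16$.*

In part (*a*), the planner's gain over the selfish equilibrium is zero exactly when $r\in J_b(\delta)$. Any multiplicative approximation of this gain would therefore decide the question. By (3), part (*b*) also makes it NP-hard to approximate the indices to inverse polynomial accuracy.

### 3.1 A Static Problem of Priced Messages

We reduce from the following *pairing problem*. Positive integers $z_1,\ldots,z_K$ and targets $e_1,\ldots,e_{K/2}$ are given in unary, and both lists sum to $N$. A *solution* is a permutation $(a_1,\ldots,a_K)$ of $1,\ldots,K$ with
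$$z_{a_{2k-1}}+z_{a_{2k}}=e_k\quad\text{for all }k.$$
This problem is NP-complete. The version in which each pair must take one number from each of two given lists is strongly NP-complete (Garey and Johnson 1979, problem SP17). That requirement becomes automatic once a large constant is added to the second list and to the targets.

Put $Z=\max_a z_a$ and
$$q=1+\frac1{10N},\qquad d=1-q^{-2}\ge\frac1{11N},\qquad \beta=\frac1{50N^3},\qquad \varepsilon=\frac{\beta}{8N^2}.$$
We create *points* $j$, with positions $x_j$ and weights $\nu_j$, of two kinds.

- *Anchor* $i=1,\ldots,K$ has weight 1 and position $x_i=4q^{4i-2K-3}$. Put $y_i=q^2x_i$, so that $x_i<y_i<x_{i+1}$.
- *Light point* $(k,t)$, for $k=1,\ldots,K/2$ and $t=1,\ldots,e_k$, has weight $\varepsilon$ and position $x_{kt}=y_{2k-1}[1+2\beta(2t-1-e_k)]$.

There are $N$ light points. Since $2\beta N<d$, we have $x_{2k-1}\le x_{kt}\le x_{2k}$. Since $K\le N$, we have $q^{2K}<5/4$, and all positions lie in $(16/5,5)$.

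Message $a=1,\ldots,K$ has price $\gamma_a=2\beta(Z-z_a)$. An *allocation* gives disjoint sets $S_a$ of points to the messages, and may leave some points unassigned. Write $\nu(S)$ for the weight of a set and $x(S)$ for its weighted mean position. The *score* of an allocation is
$$\Phi=\sum_a\nu(S_a)\big[g(x(S_a))-\gamma_a\big],\qquad g(s)=\sum_j\nu_j\,(1-sx_j/16)^+.$$
Let $\Phi^*$ be the highest score, and put $\Delta=\varepsilon\beta/4$.

**Lemma 3 (Priced Messages)** *One can compute in polynomial time a rational $\Theta\ge\Delta$, bounded by a polynomial in $N$, with these properties.*

(*a*) *If the pairing problem has a solution, then $\Phi^*\ge\Theta+\Delta$.*

(*b*) *Any allocation with $\Phi>\Theta-\Delta$ gives each anchor $i$ its own message $a_i$, and $(a_1,\ldots,a_K)$ is a solution.*

The proof is in §A.2. The idea is that the anchors give $g$ a large kink at each $y_i$, so each anchor needs a separate message. The anchors weigh the same, so their total bill does not depend on the permutation. The light points break this tie, and do best when each pair of neighbouring messages meets its target.

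### 3.2 From the Static Problem to the Infinite Horizon

*Proof of Proposition 1:* Let $\lambda>0$ be small. We write $O^*(\lambda^i)$ for a quantity bounded in absolute value by $\lambda^i$ times a polynomial in $N$ that depends only on $\delta$. Every smallness requirement below holds if $1/\lambda$ is a large enough polynomial in $N$. The construction therefore takes polynomial time.

**Signals.** Each point $j$ becomes a signal with $p_j=\lambda\nu_j$ and $\ell_j=x_j/16\in(1/5,5/16)$. A *trigger* signal has chance $\lambda^3$ in state $L$ and likelihood ratio $1/256$. The blank takes the remaining probability in each state. With $\kappa=2N\lambda$, the blank has chance at least $1-\kappa$ in both states, and $1\le\ell_0\le1/(1-\kappa)$.

**Actions.** An *exit* action pays $1-r$, and the *herd* action $b$ pays $0$. Each message $a$ becomes an action with
$$u_a(r)=-c_a+\lambda^3(c_a-c_a^2/2)\,r,\qquad c_a=\frac{\delta\lambda\gamma_a}{(1-\delta)^2}+\frac{\delta^2\lambda^2\Theta}{(1-\delta)^3}+a\lambda^3.$$
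The costs $c_a$ are distinct and lie in $(0,1)$. List exit first, then $b$, and then the messages by increasing cost. Treating $b$ as having cost zero, adjacent actions with costs $c'<c''$ tie at odds $\lambda^{-3}/(1-(c'+c'')/2)$. These odds increase along the list. So the menu is regular, and $b$ is myopically optimal on $[1,\lambda^{-3}]$.

**Step 1 (Continuation Values)** *We have*
$$V(s)=\frac{\lambda g(s)}{1-\delta}+O^*(\lambda^2)\quad\text{for }1\le s\le8192,\tag{4}$$
$$V(s)=O^*(\lambda^3)\quad\text{for }25\le s\le8192.\tag{5}$$

*Proof:* Since $1\le\ell_0^n\le2$ for $n\le1/(2\kappa)$, Lemma 1 gives (4).

For (5), note that $V\ge0$, and bound $V$ above by making all signals public. We have $\bar u(r)\le(1-r)^++\lambda^3r$. Starting from $s\ge25$, the odds fall below 1 only after a trigger or three nonblank signals. In state $L$, this happens by date $n$ with chance at most $n\lambda^3+(n\kappa)^3$, and the expected odds remain $s$. So the $n$th payoff is at most $n\lambda^3+(n\kappa)^3+\lambda^3s$. Now take the discounted average. □

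**Step 2 (The Blank)** *At $r=16$ and at $r=4096$, every optimal rule sends the blank to $b$.*

*Proof:* Suppose that the blank lies in $S_a$, with $a\ne b$. Exchange the cells of $a$ and $b$, which leaves the continuation terms in (1) unchanged. The chance of action $a$ falls by some $D_\omega\in[1-2\kappa,1]$ in state $\omega$. The current payoff rises by $-D_L\,u(a,L)-rD_H\,u(a,H)$. This equals $rD_H-D_L>0$ for exit. For a message, it is at least $c_a(D_L-\lambda^3r)>0$. □

**Step 3 (The Value at Odds 16)** *We have*
$$V(16)=\frac{\delta\lambda^2\Phi^*}{(1-\delta)^2}+O^*(\lambda^3),\tag{6}$$
*and any optimal rule at $16$ induces an allocation with score $\Phi^*-O^*(\lambda)$.*

*Proof:* Consider a rule that sends the blank to $b$. Each term of (1) is a supremum of linear functions of the cell's chances in the two states, with bounded coefficients. So moving the trigger to $S_b$ changes the payoff by $O(\lambda^3)$. Make this move.

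The posterior of any other nonempty cell $S_a$ is now $x(S_a)\in(16/5,5)$. By (4), on this range $W_a$ is negative for exit, while for messages
$$W_a(s)=\frac{\delta\lambda}{1-\delta}\,[g(s)-\gamma_a]+O^*(\lambda^2).$$
As $g$ vanishes above 5, Lemma 2 applies with $\tau=O^*(\lambda^2)$ and $P\le\kappa$. So the rule's payoff is at most
$$\delta V(16)+\frac{\delta\lambda^2\Phi}{1-\delta}+O^*(\lambda^3),$$
with equality if exit is unused. By Step 2, the maximum payoff over these rules is $V(16)$. Both claims follow. □

By Lemma 3, $\Phi^*\ge\Theta+\Delta$ if the pairing problem is solvable, and $\Phi^*\le\Theta-\Delta$ if not. Since $M\ge N$, equation (6) proves part (*b*).

For part (*c*), suppose that the pairing problem is solvable. By Step 3, any optimal rule has score above $\Theta-\Delta$. So its anchors receive messages $a_1,\ldots,a_K$ that form a solution. Each such cell has a posterior within $5(\varepsilon N+\lambda^2)$ of its anchor, and anchors are more than $1/N$ apart. The rule's order therefore lists the messages as $a_1,\ldots,a_K$. We can decide the pairing problem by testing whether this list is a solution.

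**Step 4 (The Cascade at Odds 4096)** *Selfish individuals cascade on $b$ at $r=4096$. Moreover, $V(4096)>0$ if and only if the pairing problem is solvable.*

*Proof:* All posteriors lie in $[16,8192]$, where $b$ is uniquely myopically best. This proves the first claim.

The trigger leads to posterior 16. By (6), for every message $a$,
$$W_a(16)=\frac{\delta^2\lambda^2(\Phi^*-\Theta)}{(1-\delta)^2}-\frac{\delta\lambda\gamma_a}{1-\delta}+O^*(\lambda^3).\tag{7}$$
If the problem is solvable, this is positive for a message with $\gamma_a=0$. Send the trigger to that message, and all other signals to $b$. Since $W_b\ge0$, this rule has a positive payoff.

If the problem is not solvable, put $\zeta=\delta^2\lambda^2\Delta/(2(1-\delta)^2)$. We claim that $W_a(r\ell_j)\le-\zeta$ for every $a\ne b$ and every nonblank $j$.

- For exit, this follows from (4), as its myopic payoff is at most $-15$.
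- For a message and the trigger, it follows from (7).
- For a message and any other nonblank signal, it follows from (5), the definition of $c_a$, and $\Theta\ge\Delta$.

Now take an optimal rule. By Step 2, inequality (2), and Lemma 2 with $\tau=O^*(\lambda^3)$,
$$V(4096)\le\delta V(4096)-\zeta P+5\tau P\le\delta V(4096).$$
Hence $V(4096)=0$. □

Step 4 proves part (*a*), and completes the proof of the proposition. □

### 3.3 The Role of the Order

Proposition 1 needs both a large menu and the freedom to permute it.

**Proposition 2 (Tractable Cases)** *Fix a rational $\delta\in(0,1)$. For any instance and any $\eta>0$:*

(*a*) *The highest expected welfare among strategies that always use intervals in the myopic order can be computed within $\eta$ in time polynomial in the input size and $1/\eta$.*

(*b*) *The planner's expected welfare $V(r)/(1+r)$ can be computed within $\eta$ in time $2^A$ times such a polynomial.*

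The proof, in §A.3, is standard dynamic programming.

## 4 EFFICIENT ACTION ORDERS

Call a permutation $(a_1,\ldots,a_A)$ *efficient at $\delta$* if, for some regular menu of $A$ actions, some finite signal distribution, and some prior, the optimal rule is unique and has this order. The permutation *splits* if $\{a_1,\ldots,a_k\}=\{1,\ldots,k\}$ for some $1\le k<A$.

**Proposition 3 (The Threshold at One Half)**

(*a*) *If $0<\delta\le1/2$, an order is efficient at $\delta$ if and only if it splits.*

(*b*) *If $1/2<\delta<1$, every order is efficient at $\delta$, except possibly when $A\ge3$, $a_1=A$ and $a_A=1$.*

The fraction of orders that split is at most $\sum_{k=1}^{A-1}\binom Ak^{-1}=O(1/A)$. The possible exceptions in (*b*) make up a fraction $1/(A(A-1))$.

### 4.1 Two Actions

We first show that $(2,1)$ is efficient at every $\delta>1/2$. Let $u_1=0$ and $u_2(r)=r-1$. There are two signals: a blank, and bad news with chance $2\lambda$ in state $L$ and $\lambda$ in state $H$. Since $\delta>1/2$, we can choose $t$ with $2<t<1/(1-\delta)$. Let the prior odds be $r=1-t\lambda$, with $\lambda$ small.

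Taking action 2 until the first bad news, and action 1 from then on, earns
$$(1-\delta)\sum_{n\ge1}\delta^{n-1}\big[r(1-\lambda)^n-(1-2\lambda)^n\big]=\lambda\Big(\frac1{1-\delta}-t\Big)+O(\lambda^2)>0=\bar u(r).$$
So $r$ lies in no cascade set, and an optimal rule must separate the two signals.

The two separating rules have the same continuation value. Assigning action 2 to the blank currently pays $(1-t)\lambda+O(\lambda^2)$. Assigning it to bad news pays $-\lambda+O(\lambda^2)$. As $t>2$, the reversed rule is uniquely optimal.

### 4.2 Multiple Actions

Necessity in part (*a*) extends SST's comparison of index slopes.

*Proof of necessity:* Let the unique optimal rule have order $(a_1,\ldots,a_A)$. At each signal's posterior, the assigned action has the strictly highest index, since a tie would yield a second optimal rule. Averaging within cells, $w_{a_i}$ exceeds $w_{a_{i+1}}$ at the posterior of the $i$th cell, and the reverse holds at the posterior of the next. So the slopes of the indices strictly increase along the order.

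Put $s_a=u(a,H)$, and let $t_i$ be the slope of $T_{a_i}$. By convexity, $s_1\le t_1\le\cdots\le t_A\le s_A$. At every descent $a_i>a_{i+1}$, we have
$$\delta(t_{i+1}-t_i)>(1-\delta)(s_{a_i}-s_{a_{i+1}}).\tag{8}$$
Suppose that the order does not split. For each $k<A$, some action above $k$ then precedes some action at most $k$. So some descent has $a_i>k\ge a_{i+1}$. The descents thus cover every gap $[s_k,s_{k+1}]$. Summing (8) over the descents gives $\delta(s_A-s_1)>(1-\delta)(s_A-s_1)$, or $\delta>1/2$. □

Sufficiency is proved in §A.4. We gather the actions into a low and a high cluster, each with nearly equal payoffs. Within a cluster, cheaper actions go to likelier signals, so any internal order can be produced. When $\delta>1/2$, the lowest action can also be placed among the high ones. We prescribe it just below the indifference belief, where a single further blank tips successors over to the high cluster.

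## 5 CONCLUSION

The index rule of SS reduces the planner's choice to intervals and their order. We have shown that the intervals are easy to optimize approximately in the myopic order, while choosing the order is NP-hard. This difficulty carries over to the question of whether a given cascade should be broken.

Two questions remain open. We have not decided the exceptional orders in Proposition 3(*b*). Also, our constructions use discrete signals, so they do not show what happens under the log-concavity assumption that SS use to prove contrarianism.

We end with the closest work on computation. Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard, using many interacting arms. Tsitsiklis and Athans (1985) prove hardness for decentralized detection with conditionally dependent signals. Hązła, Jadbabaie, Mossel, and Rahimian (2021) prove it for Bayesian inference in networks. The present model has none of these features, and its selfish decisions are easy to compute.

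With two states and free messages, Kurkoski and Yagi (2014) find the most informative interval partition by dynamic programming, and Proposition 2 uses the same idea. Nguyen and Nguyen (2020) show that intervals remain optimal when message frequencies are costly. Nearest to Lemma 3 is the result of Bertoni, Goldwurm, Lin, and Saccà (2012) that clustering on a line with prescribed cluster sizes is NP-hard. In our problem the sizes are free, and the objective must be generated by the same signal distribution that is being partitioned.

## A APPENDIX: OMITTED PROOFS

### A.1 Rare News: Proof of Lemma 1

Subtract $u_b$ from every action. Then $u_b\equiv0$, and payoffs lie in $[-2,2]$. Put $B=\sum_{j\ne0}p_j\bar u(r\ell_j)$.

Fix $n\le1/(2\kappa)$, and bound the $n$th payoff above by letting that individual see the first $n$ signals. There are three kinds of signal sequence.

- The sequence of $n$ blanks contributes zero, by hypothesis.
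- A sequence whose only nonblank signal is $j$ has chances $p_j(1+O(n\kappa))$ and $p_j\ell_j(1+O(n\kappa))$ in the two states. It contributes $p_j\bar u(r\ell_j)+O(n\kappa p_j(1+r\ell_j))$. There are $n$ such sequences for each $j$.
- The other sequences have total chance at most $n^2\kappa^2$ in each state.

So the $n$th payoff is at most $nB+O((1+r)n^2\kappa^2)$.

Now consider the following strategy. Everyone takes $b$ until someone draws $j\ne0$ with $\bar u(r\ell_j)>0$. That individual takes a best action at $r\ell_j$, and all successors copy it. The same count shows that the $n$th payoff is $nB+O((1+r)n^2\kappa^2)$.

For $n>1/(2\kappa)$, both $nB$ and any feasible payoff are themselves $O((1+r)n^2\kappa^2)$. Finally, average over $n$, using $(1-\delta)\sum_n n\delta^{n-1}=1/(1-\delta)$. □

### A.2 Priced Messages: Proof of Lemma 3

Since $16/x_{K+1-i}=y_i$, we can write $g=h+\varepsilon f$, where
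$$h(s)=\sum_{i=1}^K(1-s/y_i)^+,\qquad f(s)=\sum_{k,t}(1-sx_{kt}/16)^+.$$
Define the lines $h_m(s)=\sum_{i\ge m}(1-s/y_i)$, with $h_{K+1}=0$. Then $h=\max_m h_m$. Because $1-x_i/y_i=d$ and $x_i/y_{i-1}-1\ge d$, we have
$$h_m(x_i)\le h(x_i)-d\ \text{ if }m\ne i,\qquad h_m(x_{kt})\le h(x_{kt})-d\ \text{ if }m\notin\{2k-1,2k\}.\tag{9}$$

**Linearizing the Score.** Fix an allocation. For nonempty $S_a$, let $m(a)$ be the least $i$ with $x(S_a)<y_i$. Then $h=h_{m(a)}$ at $x(S_a)$. Let $f_a$ be the sum of those affine terms $1-sx_{kt}/16$ that are positive at $x(S_a)$. Then $f_a\le f$, and $|f_a|\le N$ on $(16/5,5)$. Define
$$\Psi=\sum_a\sum_{j\in S_a}\nu_j\,[h_{m(a)}(x_j)-\gamma_a].$$
Since $f\ge0$, and the light points have total weight $\varepsilon N$,
$$\Phi=\Psi+\varepsilon\sum_a\sum_{j\in S_a}\nu_jf_a(x_j)\le\Psi+\varepsilon\sum_{i=1}^Kf(x_i)+\varepsilon^2N^2.\tag{10}$$

**Well-Placed Anchors.** Suppose first that each anchor $i$ lies in a cell $a_i$ with $m(a_i)=i$. Then $(a_1,\ldots,a_K)$ is a permutation. Hold the map $m$ fixed, and maximize $\Psi$ over the placement of the light points.

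Prices are at most $2\beta N<d$. So by (9), point $(k,t)$ should go to $a_{2k-1}$ or $a_{2k}$. As $h_{2k-1}-h_{2k}$ is decreasing, those that go to $a_{2k-1}$ should be the points $t\le s_k$, for some integer $s_k$. We have
$$\sum_{t\le s_k}(h_{2k-1}-h_{2k})(x_{kt})=2\beta s_k(e_k-s_k)=\beta\,[e_k^2-s_k^2-(e_k-s_k)^2].$$
Subtract the prices and complete the squares. Any such placement yields
$$\Psi=\Psi_0-\varepsilon\beta\sum_k\Big[(s_k-z_{a_{2k-1}})^2+(e_k-s_k-z_{a_{2k}})^2\Big],\tag{11}$$
where
$$\Psi_0=\sum_{i=1}^Kh(x_i)-\sum_a\gamma_a+\varepsilon\sum_{k,t}h_{2k}(x_{kt})+\varepsilon\beta\Big(\sum_ke_k^2+\sum_az_a^2-2ZN\Big).$$
The number $\Psi_0$ does not depend on the permutation. The squares in (11) are integers. Hence $\Psi\le\Psi_0-\varepsilon\beta$ unless the permutation is a solution.

**A Misplaced Anchor.** Let $G=\sum_j\nu_jh(x_j)$, summed over all points. If some anchor $i$ is unassigned, or lies in a cell with $m(a)\ne i$, then $\Psi\le G-d$ by (9).

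To compare this with $\Psi_0$, apply (11) with any permutation and $s_k=\lfloor e_k/2\rfloor$. Every point is then on a line that attains $h$. Its price is at most $2\beta N$, and the total weight is at most $2N$. So $\Psi_0\ge G-4\beta N^2$. Since $4\beta N^2+\varepsilon\beta<1/(11N)\le d$, we obtain
$$G-d\le\Psi_0-\varepsilon\beta.\tag{12}$$

**The Threshold.** Put
$$\Theta=\Psi_0+\varepsilon\sum_{i=1}^Kf(x_i)-\varepsilon\beta/2.$$
It is computable in polynomial time and polynomially bounded. By (12), $\Theta\ge G-d\ge d\ge\Delta$, as $G\ge h(x_1)+h(x_2)\ge2d$.

Any allocation that fails the conclusion of (*b*) has $\Psi\le\Psi_0-\varepsilon\beta$. Since $\varepsilon^2N^2=\varepsilon\beta/8$, inequality (10) gives $\Phi\le\Theta-3\varepsilon\beta/8<\Theta-\Delta$. This proves (*b*).

For (*a*), take a solution, give anchor $i$ to $a_i$, and place the light points with $s_k=z_{a_{2k-1}}$. In cell $a_i$, bound $h$ below by $h_i$. Bound $f$ below by the sum of its affine terms that are positive at $x_i$. By (11),
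$$\Phi\ge\Psi_0+\varepsilon\sum_{i=1}^Kf(x_i)-\varepsilon^2N^2=\Theta+3\varepsilon\beta/8>\Theta+\Delta.\qquad\square$$

### A.3 Tractable Cases: Proof of Proposition 2

Merge signals with equal likelihood ratios, and sort them. Express welfare as a function of the chance $\pi$ of state $H$. In either problem, it is a supremum of affine functions with slopes in $[-2,2]$. It solves the Bellman equation over interval rules in the permitted orders.

Run value iteration on a grid of mesh $\xi$, rounding posteriors to the grid and values to multiples of $\xi$. After $n$ rounds, the error is $O(\delta^n+\xi/(1-\delta))$. So polynomially many grid points and rounds suffice.

Each maximization is a longest path problem in an acyclic graph. An edge assigns the next interval of signals to an action, and its length is the corresponding Bellman term. For (*a*), a node records the number of signals assigned and the last action used. For (*b*), it records the number of signals assigned and the set of actions used. □

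### A.4 Constructing Efficient Orders: Proof of Proposition 3

Fix an order, and let $b=a_A$. We show that it is efficient in two cases.

- *Case I.* The order splits at $k$, and $\delta\in(0,1)$ is arbitrary.
- *Case II.* We have $\delta>1/2$, and $a_m=1$ for some $1<m<A$. Here we put $k=1$.

For $\delta>1/2$, these cases cover all orders with $a_A\ne1$. Exchanging the two states turns $(a_1,\ldots,a_A)$ into $(A+1-a_A,\ldots,A+1-a_1)$, which covers all orders with $a_1\ne A$. Together with §4.1 and §4.2, this proves the proposition.

Call actions $a\le k$ *low* and the others *high*. In both cases, $b$ is high.

**A Base Model.** Let every low action pay $1-r$, and every high action pay $0$. Choose positions $0<x_1<\cdots<x_{A-1}$ as follows. In Case I, the first $k$ lie below $1/2$ and the rest above 2. In Case II, those with $i<m$ lie below $1/2$, those with $i>m$ lie above 2, and $x_m$ is specified below.

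Let a finite set $Y$ contain a point between any two consecutive positions that are both below $1/2$ or both above 2. Let it also contain a point $y^*>2$ above all positions. For each $y\in Y$, create a signal with likelihood ratio $1/y$ and chance $\lambda\nu_y>0$ in state $L$. Take $\nu_{y^*}$ so large that $c=\sum_y\nu_y(1-1/y)>0$. The blank takes the remaining probability, so $\ell_0=1+c\lambda+O(\lambda^2)$. In Case II, set $x_m=\ell_0^{-1/2}<1$.

By Lemma 1, the value $V_0$ of this model satisfies
$$V_0(r)=1-r+\frac\lambda{1-\delta}\sum_y\nu_y(r/y-1)^++O(\lambda^2)\quad\text{for }r\le1/2,$$
$$V_0(r)=\frac\lambda{1-\delta}\sum_y\nu_y(1-r/y)^++O(\lambda^2)\quad\text{for }1/\ell_0\le r\le y^*.$$
So for small $\lambda$, the value $V_0$ is positive at every position. It is not affine between any two positions, leaving aside $x_m$ in Case II.

Moreover, $V_0$ is convex and nonincreasing. It falls by only $O(\lambda^2)$ from $1/\ell_0$ to $\ell_0^{-3/4}$, a distance of order $\lambda$. Hence
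$$V_0\text{ and its slopes are }O(\lambda)\text{ on }(\ell_0^{-3/4},\infty).\tag{13}$$

**An Assignment Problem.** Give position $i$ a weight $\mu_i>0$. Assign the positions to actions, with cells $S_a$ of weight $\mu(S_a)$ and mean $x(S_a)$. Define the score
$$F=\sum_{a\ne b}\mu(S_a)\,W_a(x(S_a)).$$
An assignment is *separating* if it matches the positions one-to-one with the actions other than $b$, and position $i$ gets a low action exactly when $a_i$ is low.

**Claim 1** *For small $\lambda$, the maximizers of $F$ in the base model are exactly the separating assignments. This holds for any weights in Case I. It holds in Case II if $\mu_m$ is large enough, given the other weights.*

*Proof:* All separating assignments score $F^s=\sum_i\mu_iW_{a_i}(x_i)$, and each term is positive.

In Case I, $a_i$ is myopically best at $x_i$, so Jensen's inequality gives $F\le F^s$. Equality requires that no position go to $b$ or to the wrong cluster. It also requires that no two positions be pooled, since $V_0$ is not affine between them.

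In Case II, giving position $m$ a high action loses $(1-\delta)\mu_m(1-x_m)$ in the Jensen bound. For large $\mu_m$, this outweighs all other terms. So a maximizer gives position $m$ action 1.

For large $\mu_m$, the mean of this cell exceeds $\ell_0^{-3/4}$, whichever positions join it. By (13), each other position $i$ in the cell adds at most $\mu_i[(1-\delta)(1-x_i)+O(\lambda)]$ to the score. The implied constant does not depend on the weights.

For small $\lambda$, this bracket is less than $\delta V_0(x_i)=W_{a_i}(x_i)$. If $x_i>2$, the bracket is negative. If $x_i<1/2$, use $V_0(x_i)\ge1-x_i$ and $\delta>1/2$. Applying Jensen's inequality to the high cells now gives $F\le F^s$, with equality only for separating assignments. □

**Breaking the Ties.** Fix such a $\lambda$. Choose
$$0<\theta_1<\cdots<\theta_{k-1}<x_1,\qquad\theta_k=1,\qquad y^*<\theta_{k+1}<\cdots<\theta_{b-1},$$
and for now put $\theta_a=\infty$ for $a\ge b$. Define affine functions $\phi_a$ by $\phi_b=0$ and $\phi_{a+1}(r)-\phi_a(r)=r/\theta_a-1$.

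Take two actions $a,a'$ in one cluster, with $a$ nearer to the cut between $k$ and $k+1$. Then $D=\phi_a-\phi_{a'}$ is positive at every position. Choose the weights to fall quickly within each cluster, so that $\mu_iD(x_i)>\mu_jD(x_j)$ for every such $D$ whenever $a_i$ is nearer the cut than $a_j$. In Case II, this leaves $\mu_m$ free, and we take it as large as Claim 1 requires.

Any separating assignment other than $i\mapsto a_i$ has an inverted pair within a cluster. Exchanging that pair strictly raises the weighted sum of the $\phi$ values.

Now add $\eta\phi_a$ to each payoff $u_a$, and let $V_\eta$ be the new value. For small $\eta>0$, the separating assignments still beat all others, by continuity. They share the same continuation terms. So $i\mapsto a_i$ uniquely maximizes $F$, by some margin $\zeta>0$. Fix this $\eta$.

**Embedding the Assignment.** We have $u_b\equiv0$, and $u_a(r)\le-\eta$ for all $a\ne b$ once $r$ is large. Also, $\bar u$ is bounded and vanishes for large $r$. Comparison with public signals and dominated convergence then give $V_\eta(r)\to0$ as $r\to\infty$.

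Choose $\tau>0$ with $10\tau\sum_i\mu_i<\zeta$, and with $\tau<(1-\delta)\eta p_j$ for every base signal $j$. Choose prior odds $r>y^*$ so large that $V_\eta<\tau$, and $u_a\le-\eta$ for $a\ne b$, on a neighbourhood of $[r/2,2r]$ and of every base posterior $r\ell_j$.

For each position $i$, add a signal with likelihood ratio $x_i/r<1$ and chance $\xi\mu_i$ in state $L$. Scale down the base signals proportionally in each state. As $\xi\to0$, the new value $V$ tends to $V_\eta$ uniformly on bounded sets.

By (2), a rule that sends a base signal $j$ to some $a\ne b$ pays at most $-(1-\delta)\eta p_j+\delta\tau+O(\xi)$. This is negative for small $\xi$, while $V\ge0$. So optimal rules send all base signals to $b$.

By Lemma 2, any such rule pays within $5\tau\xi\sum_i\mu_i$ of $\delta V(r)+\xi F+o(\xi)$. For small $\xi$, the unique optimal rule therefore sends the $i$th new signal to $a_i$. The cell of $b$ has posterior at least $r$, and so comes last. The order is $(a_1,\ldots,a_A)$.

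Finally, replace the infinite thresholds $\theta_a$ by large, finite, increasing ones. This changes payoffs arbitrarily little, so the same rule remains uniquely optimal. Each $u_{a+1}-u_a$ is now a positive multiple of $r-\theta_a$, so the menu is regular. □
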